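# Exact Limits of Activation Compression in Multi-Hop Inference with Orthogonal Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best tradeoff between inference quality and per-link communication for a model split along a path. The inner stages are orthogonal maps of $\mathbb R^n$, the last stage is a linear readout, and each node knows only its own stage. The number of stages is fixed and $n$ grows. The link budgets $b_i$ lie between $n^\varepsilon$ and $O(n)$ bits and within a constant factor of each other. Put $\rho^2=\prod_i(1-4^{-b_i/n})$. If $n\rho^2\to\infty$, the minimax mean squared error of the model's output is $(1+o(1))(\rho^{-2}-1)/n$. One forward pass attains this value, and no protocol improves on it, even with feedback after every bit. For classification with margin $n^{-1/2}\ll\gamma\ll1$, the best accuracy without feedback is $\Phi(\gamma\rho\sqrt n)+o(1)$, where $\Phi$ is the normal distribution function. This limit is concave in the budgets above an explicit threshold.

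## 1 Introduction

A model that is too large for one edge device can be cut into stages, and the activations passed between stages can be compressed. Gholami et al. [1] base the control of such pipelines on an *accuracy-compression function*, which maps per-hop compression rates to end-to-end quality. They measure it for three codecs, observe that it collapses at low rates and is concave otherwise, and allocate bandwidth accordingly.

These measurements do not say what the links themselves permit. Another codec may do better, and so may another pattern of communication. The last node needs only one number, so it could tell earlier nodes which directions matter. They could reply, and all links could keep refining their descriptions in turn. A fundamental limit has to cover every such strategy.

We find this limit for pipelines of orthogonal stages, under the assumptions of Section 3.1. We prove the following.

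- **Optimal correlation.** For random stages, no interactive protocol has output correlation above $(1+o(1))\rho$ with the true output. This holds even when $\rho$ is polynomially small (Theorem 1).
- **Optimal distortion.** When $n\rho^2\to\infty$, we obtain the minimax error as a function of all link budgets, including its leading constant. Independent vector quantization at each hop attains it (Theorem 2).
- **Optimal accuracy.** For margins $n^{-1/2}\ll\gamma\ll1$, we obtain the classification accuracy of the best forward-only protocol, and a weaker upper bound for interactive ones (Theorem 3).
- **Shape.** The limiting accuracy is concave above a threshold, as the allocation methods of [1] require (Theorem 4).

Section 2 discusses earlier work. Section 3 states the model and results, Section 4 evaluates the formulas, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

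**Activation Compression.** The accuracy function is an input to the optimization in [1]. De Andrade et al. [2] study rate-distortion performance in distributed transformer inference. We treat a narrower class of models and optimize over all protocols.

**Interactive and Cascade Source Coding.** Two-way and cascade coding for memoryless sources are studied in [3, 4, 5], and interaction is known to help for some functions [4]. The closest result to ours is that of Hadar, Liu, Polyanskiy and Shayevitz [6]. Two parties who exchange $b$ bits can estimate a correlation with minimax error $(1+o(1))/(2b\ln2)$, and one message suffices. Our formula reduces to this value for one hop and $b=o(n)$. With more hops, the vector that a node must describe is itself the result of an ongoing conversation, which that node can steer.

**Matrix Products in Communication Complexity.** Klauck and Lim [7] study our two-hop problem. They achieve additive error $\delta$ with $O(\sqrt n/\delta^2)$ bits. They also prove an $\Omega(n^{1/3})$ one-way lower bound, valid even when the output is promised to be $\pm1$, a promise we do not treat. Wang [8] gives tight bounds for the related two-party vector-in-subspace problem, and Gilboa et al. [9] prove lower bounds for pipelined unitary models. These results concern orders of magnitude, whereas ours give the limiting function of the individual link budgets.

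**Borrowed Techniques.** The forward protocol iterates the random-codebook quantizer of Raz [10] and [7]. Tracking conditional means, and inserting messages that clean up elongated posteriors, comes from Girish, Sinha, Tal and Wu [11]. For one hop, our potential is a second-order analogue of the quantity $I(X;Y)-I(X;Y\mid\Pi)$ in [6]. Its nodes-minus-links form is that of the Bethe free energy. Lemma 5 adapts the common-randomness shift of [6]. The main new step is to replace steerable activations by exactly Gaussian surrogates, whose link inequalities then telescope.

## 3 Methodology

### 3.1 System Model

**Nodes and Stages.** Nodes $1,\dots,L$ form a path with $H=L-1\ge1$ links. Link $i$ joins nodes $i$ and $i+1$. Node 1 holds a unit activation $x\in\mathbb R^n$, node $j\in\{2,\dots,H\}$ holds an orthogonal matrix $W_j$, and node $L$ holds a unit readout $u$. The model's output is the *score*
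$$F=u^\top W_H\cdots W_2\,x\in[-1,1].$$
We consider one inference, with no advance knowledge of other nodes' stages. Local computation and shared randomness are free, and all maps are measurable.

**Protocols.** Communication takes at most $n^2$ *sweeps*, alternately forward and backward. In a forward sweep, links $1,\dots,H$ in this order may each carry one bit downstream. Backward sweeps are symmetric. Whether a link is used in a given sweep is determined by its own earlier bits and the shared randomness, so silence conveys nothing. Link $i$ carries at most $b_i$ bits in total. At the end, a designated node outputs $\hat F$.

For large $n$, every fixed order of transmissions fits this format, even one that reverses direction after each bit. A protocol is *forward-only* if it sends no backward bits and node $L$ gives the output. In the notation of [1], $b_i=\eta_ia_i$ is the compressed payload.

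**Assumption 1 (Comparable Budgets).** The constants $L$, $C_0$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$. With $b=\min\{n,b_1,\dots,b_H\}$, we have $b\ge n^\varepsilon$ and $\max_ib_i\le C_0b$.

This includes activations of fixed precision with compression factors bounded away from zero, as in [1]. It also includes far smaller budgets. Throughout,
$$\rho_i=\sqrt{1-4^{-b_i/n}},\qquad \rho=\rho_1\cdots\rho_H .$$

**Algorithm 1 (Forward Quantization).** Link $i$ has a shared codebook of $2^{b_i}$ independent uniform unit vectors. Node $i$ sends the index of the codeword $\hat x_i$ closest to $W_i\hat x_{i-1}$, or closest to $x$ if $i=1$. Node $L$ computes $\hat t=\langle u,\hat x_H\rangle$.

### 3.2 Score Estimation

#### 3.2.1 Random Stages

In the *Haar ensemble*, $x$ and $u$ are uniform on the sphere, the $W_j$ are uniform on $SO(n)$, and all are independent.

**Theorem 1 (Optimal Correlation).** *Under Assumption 1 and the Haar ensemble, every protocol whose output has finite, nonzero variance satisfies*
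$$|\mathrm{Corr}(F,\hat F)|\le(1+o(1))\,\rho ,$$
*where the $o(1)$ term is uniform over protocols. The value $\hat t$ of Algorithm 1 attains the bound.*

App. B contains the proof. Applying a two-party bound across a single link gives only $\min_i\rho_i$. The theorem says that the losses of all links multiply, however their conversations are interleaved.

#### 3.2.2 Worst-Case Stages

**Problem 1 (Minimax Distortion).** Find $D^\star=\inf\sup\mathbb E(\hat F-F)^2$. The infimum is over protocols with budgets $b_1,\dots,b_H$, and the supremum is over $x,W_2,\dots,W_H,u$.

**Theorem 2 (Optimal Distortion).** *Under Assumption 1, if $n\rho^2\to\infty$, then*
$$D^\star=\frac{1+o(1)}{n}\left(\prod_{i=1}^H\frac1{1-4^{-b_i/n}}-1\right).$$
*Algorithm 1 with output $\hat t/\rho$ attains this value.*

App. C contains the proof. The condition $n\rho^2\to\infty$ says that the distortion vanishes. The lower bound carries over to every model class that contains orthogonal stages. One example is the class of two-layer ReLU blocks, since $Wz=\mathrm{ReLU}(Wz)-\mathrm{ReLU}(-Wz)$.

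### 3.3 Classification

**Problem 2 (Minimax Accuracy).** Maximize the probability of outputting $\mathrm{sign}(F)$, in the worst case over instances with $|F|\ge\gamma$. Write $A^\to$ for the supremum over forward-only protocols and $A^\leftrightarrow$ for the supremum over all protocols.

**Theorem 3 (Optimal Accuracy).** *Under Assumption 1, suppose $\gamma\to0$ and $\gamma\sqrt n\to\infty$. Put $\theta=\gamma\rho\sqrt n$. Then*
$$A^\to=\Phi(\theta)+o(1),\qquad A^\leftrightarrow\le\tfrac12+\tfrac12\sin\big(\min\{\theta,\pi/2\}\big)+o(1).$$

App. D contains the proof. We do not know whether $A^\leftrightarrow=A^\to+o(1)$. For 75% accuracy, forward-only protocols need $\theta\approx0.674$, and every protocol needs $\theta\ge\pi/6-o(1)\approx0.524$.

### 3.4 Shape of the Accuracy-Compression Function

**Theorem 4 (Concavity above a Threshold).** *As functions of $(b_1,\dots,b_H)\in(0,\infty)^H$:*

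1. *$(\rho^{-2}-1)/n$ is decreasing and convex.*
2. *$\Phi(\theta)$ is increasing, and it is concave on the convex set $\{\theta^2\ge1-2/H\}$.*
3. *If $H\ge3$, then $\Phi(\theta)$ is strictly convex near the origin along every ray.*

App. E contains the proof. At any depth, the limiting accuracy is concave wherever it exceeds $\Phi(1)\approx0.841$. The convex multi-task reduction of [1, Theorem 2] therefore applies to it whenever the minimum compression rates lie in that region.

## 4 Evaluation

With equal budgets, solving the formula of Theorem 2 for a target distortion $D$ gives
$$b_i=-\frac n2\log_2\!\big(1-(1+nD)^{-1/H}\big).$$
For $1/n\ll D\ll1$, this is asymptotic to $n^{1-1/H}D^{-1/H}/(2\ln2)$. The table evaluates the displayed formula for $n=2^{20}$ and root mean squared error $0.05$. Its entries are values of the asymptotic formula, not measurements.

| Hops $H$ | 1 | 2 | 3 | 6 |
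|---|---|---|---|---|
| Bits per hop (rounded) | 290 | 15,000 | 57,000 | 237,000 |

Here a second cut raises the load on each link by a factor of about 50. Feedback cannot recover this loss.

## 5 Conclusion

For orthogonal stages with comparable link budgets, one product of per-link factors governs the optimal distortion, and a forward pass attains it. The converse needs the stages to be private: fixed linear stages serving a long stream could be composed in advance. The optimal codec also uses codebooks of exponential size. Open directions include matching protocols for nonlinear stages, very unequal budgets, and the exact classification accuracy with feedback.

## A Preliminaries and Analysis of Algorithm 1

Constants may depend on $L,C_0,\varepsilon$, and on $p$ in $L^p$ bounds. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over protocols and sweeps.

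All vectors and clocks below have $L^p$ norm $O(n^C)$, with $C$ independent of $p$. Exceptional events therefore contribute $n^{-\omega(1)}$ to their moments. By Markov's inequality, bounds that hold w.o.p. pass to conditional expectations, up to an additive $n^{-\omega(1)}$.

Let $\tau_d$ be one coordinate of a uniform unit vector in $\mathbb R^d$. We use four standard facts.

**(F1)** For $r\ge0$ bounded away from 1, $\Pr(\tau_n\ge r)$ is within polynomial factors of $(1-r^2)^{n/2}$. Also $\mathbb Ee^{a\tau_n}\le e^{a^2/2n}$. Hence, for a Haar matrix $W$ and an event $E$ of probability $e^{-h}$, we have $\|\mathbb E[W\mid E]\|_{\rm op}^2\le2h/n$.

**(F2)** If a discrete variable lies w.o.p. in a set of size $e^h$, then w.o.p. its realized value has probability at least $e^{-h-\ln^2n}$.

**(F3)** For an $\mathbb R^n$-valued martingale $m$ starting at 0 and $p\ge1$, both $\sum|\Delta m|^2$ and $\sum\mathbb E[|\Delta m|^2\mid\text{past}]$ have $L^p$ norm at most $C_p\|m_{\rm end}\|_{2p}^2$. The constant does not depend on $n$ [12, 13].

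**(F4)** On $S^{d-1}$ with the Euclidean metric, and on $SO(d)$ with the Frobenius metric, a law with relative entropy $h$ from the uniform law can be coupled to the uniform law with mean squared distance at most $Ch/d$. This follows from the logarithmic Sobolev inequality [14, 15].

**Lemma 1.** *There is a random variable $c$, whose law does not depend on the instance, such that $c=\rho\,(1+O(\ln^2n/b))$ w.o.p. and, on every instance,*
$$\mathbb E[\hat t\mid c]=cF,\qquad\mathrm{Var}(\hat t\mid c)\le\frac{1-c^2}{n-1}.$$

*Proof.* The codeword chosen for a unit vector $v$ is $c_iv+\sqrt{1-c_i^2}\,\xi$. Here $c_i$ is the maximum of $2^{b_i}$ independent copies of $\tau_n$, and $\xi$ is an independent uniform unit vector orthogonal to $v$. By (F1), w.o.p. $c_i>0$ and $c_i^2=\rho_i^2+O(\ln^2n/n)$. Put $c=\prod_ic_i$.

Condition on all $c_i$, and track the score that the remaining stages would produce without further quantization. Hop $i$ multiplies it by $c_i$ and adds conditionally centered noise of variance at most $(1-c_i^2)/(n-1)$. The claim follows from $\sum_i(1-c_i^2)\prod_{j>i}c_j^2=1-c^2$. ∎

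In the Haar ensemble, $F$ and $\hat t$ both have variance $1/n$, so their correlation is $\mathbb Ec=(1+o(1))\rho$. On any instance,
$$\mathbb E(\hat t/\rho-F)^2\le O(\ln^4n/b^2)+(1+o(1))(\rho^{-2}-1)/n .$$
The first term is negligible, because $n\rho^2=O(b)$ and $\rho$ is bounded away from 1. This proves achievability in Theorems 1 and 2.

## B Proof of Theorem 1

Fix the shared randomness, and treat private randomness as part of a node's input. Write $x=W_1e$ and $u=W_L^\top e$, where $e$ is a fixed unit vector and $W_1,W_L$ are Haar. Put $\sigma_i^2=n\rho_i^2$, which is of order $b$.

### Part A: A Potential That Splits over Links

Let $\Pi_i$ be the current transcript of link $i$. A variable is *left* for link $i$ if it is a function of $\Pi_i$ and the inputs of nodes $1,\dots,i$. It is *right* if it is a function of $\Pi_i$ and the other inputs. The next forward message is left. Each value of $\Pi_i$ is a product event, which gives:

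**(Cut)** Given $\Pi_i$, left and right variables are independent. A forward message does not change the conditional law of the right inputs, and symmetrically for backward messages.

For a vector $A$ associated with link $i$, write $m_A=\mathbb E[A\mid\Pi_i]$. Define
$$\mu_i=\mathbb E[W_i\cdots W_1e\mid\Pi_i],\qquad\nu_i=\mathbb E[W_{i+1}^\top\cdots W_L^\top e\mid\Pi_i],\qquad\mu_0=\nu_L=e .$$
Apply (Cut) to link $j-1$ and then to link $j$. This shows that the conditional mean of $F$, given everything node $j$ knows, is $N_j=\langle\nu_j,W_j\mu_{j-1}\rangle$. It also shows that $\mu_i=\mathbb E[W_i\mu_{i-1}\mid\Pi_i]$. By Cauchy–Schwarz, it suffices to prove $n\,\mathbb EN_j^2\le(1+o(1))\rho^2$.

Associate with link $i$ the left and right vectors
$$V_i=\frac{\sqrt n\,W_i\mu_{i-1}}{\rho_1\cdots\rho_{i-1}},\qquad U_i=\frac{\sqrt n\,W_{i+1}^\top\nu_{i+1}}{\rho_{i+1}\cdots\rho_H}.$$
Thus $V_1=\sqrt n\,x$ and $V_{i+1}=\sqrt n\,W_{i+1}m_{V_i}/\sigma_i$.

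Let $A$ be a left process that changes only in forward sweeps, and $B$ a right process that changes only in backward sweeps. With $\Delta$ denoting the change during a sweep, define
$$\mathcal T_i(A,B)=\sum_{\text{forward}}\mathbb E\langle\Delta m_A,B-m_B\rangle^2+\sum_{\text{backward}}\mathbb E\langle A-m_A,\Delta m_B\rangle^2 .$$

**Lemma 2.** *At the end of the protocol, $n\,\mathbb EN_j^2/\rho^2\le\sum_i\mathcal T_i(V_i,U_i)/\sigma_i^2$ for every $j$.*

*Proof.* Let $\Psi=\sum_j\mathbb EN_j^2-\sum_i\mathbb E\langle\mu_i,\nu_i\rangle^2$, which is initially 0. The link term $\langle\mu_i,\nu_i\rangle=\mathbb E[F\mid\Pi_i]$ is a conditional expectation of both $N_i$ and $N_{i+1}$. Pairing each link with its endpoint farther from $j$ gives $\Psi\ge\mathbb EN_j^2$.

A forward message on link $i$ changes only $\mu_i$. Its increment $\delta$ is centered and independent of $w=W_{i+1}^\top\nu_{i+1}$, given the previous transcript. Also $\mathbb E[w\mid\Pi_i]=\nu_i$. So $\Psi$ increases by
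$$\mathbb E\langle\delta,w\rangle^2-\mathbb E\langle\delta,\nu_i\rangle^2=\mathbb E\langle\delta,w-\nu_i\rangle^2 .$$
Backward messages are symmetric. Sum over all messages and rescale. ∎

The lemma also holds for messages of several bits. Adding messages can only increase $\mathbb EN_j^2$, so we may work with the following augmented protocol. From now on, $\Pi_i$ denotes its transcript.

### Part B: The Augmented Protocol

Put
$$\lambda=b^{1/10},\qquad M=\lceil b^{19/20}\rceil,\qquad\ell=\lfloor b^{2/5}\rfloor,\qquad q_0=e^{-\ln^2n}.$$
Node $i$ maintains a *surrogate* $X_i$ for $V_i$, with a *clock* $s_i$. In a forward sweep it first updates $X_i$, then sends its original bit, if any, and then sends cleaning bits. Backward sweeps are the mirror image, with a surrogate $Y_i$ for $U_i$ and a clock $s_i'$. Every statement below has a mirror image with the same proof.

**Surrogates.** Let $X_1=\chi x$ and $s_1=1$, where $\chi^2$ is a private chi-squared variable with $n$ degrees of freedom. Then $X_1$ is standard Gaussian. Likewise $s_H'=1$.

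For $1\le i<H$, node $i+1$ keeps an orthonormal list $f_1,f_2,\dots$, initially empty. Write $W=W_{i+1}$ and $m=m_{X_i}$. Let $m^\circ$ be the value of $m$ at the previous update, initially 0. The node updates if $|m-m^\circ|\ge b^{1/3}$, or if this is the last forward sweep. It performs at most $\ell$ updates.

At an update, let $J$ be the change of $m$ in the current sweep, so that
$$|m-m^\circ-J|<b^{1/3}.\tag{1}$$
The node extends its list by applying Gram–Schmidt to $J$ and then to $m-m^\circ$. Each new vector $f_k$ receives the coefficient $c_k=\langle m-m^\circ,f_k\rangle$.

The node's *record* consists of $\Pi_i$, $\Pi_{i+1}$ and the pairs $(Wf_k,G_k)$ produced so far. It does not contain $W$ itself. For each new $f_k$ in turn, the node draws $G_k$ from the record, $Wf_k$ and fresh randomness. It does so in such a way that, given the record, $G_k\sim N(0,I)$ and $(\sqrt nWf_k,G_k)$ is an optimal quadratic coupling. Let $\omega_k^2\le4n$ be the conditional cost of this coupling. Summing over the whole list, set
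$$\tilde m=\sum_kc_kf_k,\qquad X_{i+1}=\frac1{\sigma_i}\sum_kc_kG_k,\qquad s_{i+1}=\frac{|\tilde m|^2}{\sigma_i^2}.$$
Note that $\tilde m$ and $s_{i+1}$ are functions of $\Pi_i$. By (Cut), $G_k$ is also independent of the inputs to the right of link $i+1$. Hence:

**(G)** Given node $i$'s record and the inputs to the right of link $i$, each increment of $X_i$ has law $N(0,\Delta s_i\,I)$.

It follows that $m_{X_i}$, like $m_{V_i}$, is a martingale in the filtration generated by $\Pi_i$ and the right inputs. Applying (F3) at the update times gives, for the final values,
$$\|s_{i+1}\|_p\le C\|m_{X_i}\|_{2p}^2/b .\tag{2}$$
Together with (G), this yields the polynomial moment bounds of App. A by induction on $i$.

**Cleaning.** Node $i$ considers three pairs $(A,\alpha)$:
$$(V_i,\lambda),\qquad(X_i,\lambda),\qquad(V_i-X_i,1/\lambda).$$
Suppose some pair that is not retired admits a unit vector $f$ with
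$$q:=\Pr\big(\langle f,A-m_A\rangle>\sqrt\alpha\ \big|\ \Pi_i\big)\ge q_0 .$$
Then the node sends the indicator of this event, and repeats. The pair and $f$ are chosen by a fixed rule. A pair is *retired* permanently once it has produced $M$ ones, or once its values of $q$ sum to at least $M$. These choices depend only on $\Pi_i$ and the sweep number, so (Cut) remains valid.

A link carries $O(M/q_0)$ cleaning bits, of which $O(M)$ are ones. Therefore
$$\Pi_i\text{ takes at most }2^{b_i}e^{O(M\ln^2n)}=2^{(1+o(1))b_i}\text{ values.}\tag{3}$$

### Part C: A Sharp Inequality for the Surrogates

**Lemma 3.** *At the end of the protocol, for each link $i$:*

*(a) W.o.p., $|m_{X_i}|^2/\sigma_i^2\le(1+o(1))\,\mathbb E[s_i\mid\Pi_i]+o(1)$.*

*(b) For each fixed $p$, $\|s_i\|_p=O(1)$ and $\|m_{X_i}\|_p=O(\sqrt b)$.*

*(c) With sums taken over updates,*
$$\mathcal T_i(X_i,Y_i)\le\sigma_i^2\,\mathbb E[s_is_i']-\mathbb E\sum|m_{Y_i}|^2\Delta s_i-\mathbb E\sum|m_{X_i}|^2\Delta s_i'+o(b).$$

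*Proof.* Drop the index $i$ from $X,Y,s,s',\Pi$. Regard the initial values $X_1$ and $Y_H$ as updates made before any communication. After the last sweep, give each surrogate one further independent Gaussian increment that raises its clock to the next positive multiple of $1/n$. This changes neither $\mathcal T_i$ nor the conditional means, and it changes the clocks by at most $1/n$.

The increments of $X$ and $Y$ are never simultaneous. By (G), each is centered Gaussian given the joint past. Interpolate them by independent Brownian bridges. Knight's theorem [16, Ch. V] states that orthogonal continuous martingales, each run on its own quadratic variation, are independent Brownian motions. Hence $X=B(s)$ and $Y=B'(s')$ for independent standard Brownian motions $B,B'$ in $\mathbb R^n$.

Let $\Lambda=(\Pi,s,s')$, and let $e^{-h}$ be the probability of its realized value. W.o.p. the clocks lie in a grid of polynomial size. By (3), (F2) and a union bound over the grid, w.o.p.
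$$1-e^{-2h/n}\le(1+o(1))\rho_i^2,\qquad|X|^2=(1+o(1))ns,\qquad|Y|^2=(1+o(1))ns'.\tag{4}$$

Given $\Lambda$, the vectors $X$ and $Y$ are independent, because $s$ is left and $s'$ is right. The conditional law of $(X/\sqrt s,Y/\sqrt{s'})$ has density at most $e^h$ relative to the standard Gaussian. So the relative entropies $h_X,h_Y$ of its two marginals satisfy $h_X+h_Y\le h$.

Put $\Sigma=\mathrm{Cov}(X\mid\Lambda)$ and $P=\mathbb E[|X|^2\mid\Lambda]/s$. Define $\Sigma'$ and $P'$ from $Y$ in the same way. The Gaussian maximizes entropy for a given covariance, so
$$\ln\det(\Sigma/s)\ge P-n-2h_X,$$
and similarly for $Y$. The AM–GM inequality and $e^y\ge1+y$ now give
$$\mathrm{tr}\,\Sigma\ge e^{-2h/n}sP,\qquad\mathrm{tr}(\Sigma\Sigma')\ge n(\det\Sigma\det\Sigma')^{1/n}\ge e^{-2h/n}ss'(P+P'-n).\tag{5}$$
The first inequality says that $|\mathbb E[X\mid\Lambda]|^2\le(1-e^{-2h/n})\,\mathbb E[|X|^2\mid\Lambda]$. Jensen's inequality and (4) give (a). Part (b) follows from (a) and (2), by induction from $s_1=1$.

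For (c), track the two quantities
$$\Gamma=\mathbb E\langle X-m_X,Y-m_Y\rangle^2,\qquad\Xi=s|Y|^2+s'|X|^2-nss' .$$
Both start at 0. By (Cut) and the law of total covariance, each message lowers $\Gamma$ by exactly its term in $\mathcal T_i(X,Y)$. By (G), an update of $X$ raises $\mathbb E\Xi$ by $\mathbb E[\Delta s\,|Y|^2]$. The same update raises $\Gamma$ by
$$\mathbb E[\Delta s\,|Y-m_Y|^2]=\mathbb E[\Delta s\,(|Y|^2-|m_Y|^2)],$$
where the equality holds because $\Delta s$ is left. Updates of $Y$ are symmetric. At the end, therefore,
$$\mathcal T_i(X,Y)=\mathbb E\Xi-\Gamma-\mathbb E\sum|m_Y|^2\Delta s-\mathbb E\sum|m_X|^2\Delta s' .$$
Revealing $s$ and then $s'$ would only lower $\Gamma$ further. So $\Gamma\ge\mathbb E\,\mathrm{tr}(\Sigma\Sigma')\ge\mathbb E[e^{-2h/n}\Xi]$ by (5). By (4) and (b), $\mathbb E\Xi-\Gamma\le\sigma_i^2\,\mathbb E[ss']+o(b)$. ∎

### Part D: The Surrogates Are Accurate

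**Lemma 4.** *(a) For $i<H$, w.o.p. $|m_{X_i}-\tilde m|=O(b^{1/3})$ at the end of every sweep.*

*(b) For every $i$, $\mathcal T_i(V_i,U_i)\le\mathcal T_i(X_i,Y_i)+o(b)$.*

*Proof.* **Step 1: A crude contraction.** By (3), (F1) and (F2), w.o.p. $\|\mathbb E[W_{i+1}\mid\Pi_i,\Pi_{i+1}]\|_{\rm op}^2=O(b/n)$. So any function $y$ of $\Pi_i$ with polynomial moments satisfies
$$\big\|\mathbb E[\sqrt n\,W_{i+1}y/\sigma_i\mid\Pi_{i+1}]\big\|_p\le C\|y\|_p+o(1).\tag{6}$$
The same facts give $\|m_{V_1}\|_p=O(\sqrt b)$. By (6), $\|m_{V_i}\|_p=O(\sqrt b)$ for all $i$.

**Step 2: The effect of cleaning.** A cleaning bit equal to one moves $m_A$ by at least $\sqrt\alpha$. Retirement of $(A,\alpha)$ thus forces one of the two sums in (F3) to be at least $M\alpha$. Hence
$$\Pr\big((A,\alpha)\text{ is retired}\big)\le C_p\big(\|m_A\|_{2p}^2/(M\alpha)\big)^p.\tag{7}$$
Since $M\lambda\ge b^{21/20}$, w.o.p. the pairs for $V_i$ and $X_i$ are never retired.

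At the end of any sweep, let $\delta$ be a right vector. By (Cut) and the cleaning rule, with probability at least $1-2q_0$,
$$\langle\delta,A-m_A\rangle^2\le\alpha|\delta|^2\quad\text{or }(A,\alpha)\text{ is retired.}\tag{8}$$
Gaussian and spherical tail bounds give the same statement before the first sweep.

**Step 3: Increments are spread out.** Write $m=m_{X_i}$. Let $f$ be a unit vector that is right at the end of sweep $t$, and let $t'\ge t$. Then
$$|\langle f,m(t')-m(t)\rangle|\le3\sqrt\lambda\quad\text{w.o.p.}\tag{9}$$
Indeed, this inner product is the conditional mean of $\langle f,X_i(t')-m(t)\rangle$ given $\Pi_i(t')$ and the right inputs. By (8), $|\langle f,X_i(t)-m(t)\rangle|\le\sqrt\lambda$ w.o.p. By (G) and Lemma 3(b), $\langle f,X_i(t')-X_i(t)\rangle$ has bounded moments of every order. This proves (9).

By (F3), w.o.p. fewer than $\ell$ updates are triggered, since $\ell b^{2/3}$ is of order $b^{16/15}$. In that case $|m-m^\circ|<b^{1/3}$ after every sweep. The vector $m^\circ-\tilde m$ lies in the span of the list. Its coordinate along $f_k$ is the change in $\langle f_k,m\rangle$ between the creation of $f_k$ and the latest update. By (9) and a union bound over pairs of sweeps, w.o.p.
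$$|m^\circ-\tilde m|^2\le18\,\ell\lambda=O(b^{1/2}).$$
This proves (a).

**Step 4: The coupling error.** Let $\xi=\sqrt n\,W\tilde m/\sigma_i-X_{i+1}$. We show that its final value satisfies $\mathbb E|\xi|^2=O(b^{2/3})$.

At an update, $\sigma_i\xi$ increases by
$$\sqrt n\,WP^\perp(m-m^\circ)-\sum_{\text{new }k}c_kG_k,$$
where $P^\perp$ projects orthogonally to the old list. Both terms are centered given the record after the previous update. For the first, this is optional stopping, because $W$ and that record are right for link $i$. For the second, it is (G). The increments of $\xi$ are therefore orthogonal in $L^2$, and
$$\sigma_i^2\,\mathbb E|\xi|^2\le2\,\mathbb E\sum_kc_k^2\omega_k^2 .\tag{10}$$

Call Haar measure conditioned on the recorded values $Wf_k$ the *reference law*. It is uniform on a coset of $SO(d)$ with $d\ge n-2\ell$. Let $\mathcal K$ be the relative entropy of the law of $W$ given the record, with respect to the reference law. It starts at 0 and changes as follows.

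- A message raises it, in conditional expectation, by at most the message's conditional entropy. By (3), these entropies total $O(b)$.
- By the chain rule, recording $Wf_k$ lowers it in conditional expectation by $d_k$. Here $d_k$ is the relative entropy between the corresponding two laws of $Wf_k$.
- Recording $G_k$ afterwards leaves it unchanged.

Since $\mathcal K\ge0$, we get $\mathbb E\sum_kd_k=O(b)$. Also, the value of $\mathcal K$ at any one of the $\ell$ possible updates has expectation $O(b)$.

A uniform vector of length $\sqrt n$ in a subspace of codimension at most $2\ell$ can be coupled to $N(0,I)$ at cost $O(\ell)$. To do so, rescale it to a chi-distributed length and fill in the missing coordinates. With (F4), this gives
$$\omega_k^2\le C(d_k+\ell).\tag{11}$$

We need a second bound for the vector $f_k=P^\perp J/|P^\perp J|$. By (Cut), the message that produced $J$ does not change the law of $W$ given the record. Using the record *before* that message, couple $W$ by (F4) to a matrix $W'$ with the reference law. Put
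$$Q=n\,\mathbb E[(W-W')^\top(W-W')\mid\text{record}].$$
Then $\mathrm{tr}\,Q\le C\mathcal K$, and $W-W'$ vanishes on the old list. Optimality of the coupling that defines $G_k$ gives
$$|P^\perp J|^2\omega_k^2\le2\langle J,QJ\rangle+C\ell|J|^2 .\tag{12}$$
The eigenvectors of $Q$ are right at the end of the previous sweep. By (9), w.o.p. $\langle J,QJ\rangle\le9\lambda\,\mathrm{tr}\,Q$.

By (1), this vector has $|c_k|\le|P^\perp J|+b^{1/3}$, and the other new vector has $|c_k|\le b^{1/3}$. Combine (11), (12) and $\mathbb E\sum|J|^2=O(b)$:
$$\mathbb E\sum_kc_k^2\omega_k^2\le Cb^{2/3}(b+\ell^2)+C\lambda\ell b+C\ell b=O(b^{5/3}).$$
Now (10) gives $\mathbb E|\xi|^2=O(b^{2/3})$.

**Step 5: Comparison.** Put $Z_i=V_i-X_i$. Then $\mathbb E|Z_1|^2=O(1)$, and
$$Z_{i+1}=\sqrt n\,W_{i+1}\big(m_{Z_i}+m_{X_i}-\tilde m\big)/\sigma_i+\xi .$$
Induction with (6), part (a) and Step 4 gives $\mathbb E|m_{Z_i}|^2=O(b^{2/3})$. Let $E$ be the event that the pair for $Z_i$ is retired. By (7) with $p=1$, $\Pr(E)=O(b^{-11/60})$.

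Apply (8) and its mirror image to $\mathcal T_i(Z_i,U_i)$. On $E$, use the bounds for $V_i$ and $X_i$ in place of the bound for $Z_i$. This gives
$$\mathcal T_i(Z_i,U_i)\le\lambda\,\mathbb E|m_{Z_i}|^2+\lambda^{-1}\mathbb E|m_{U_i}|^2+4\lambda\,\mathbb E\Big[\mathbf 1_E\sum|\Delta m_{U_i}|^2\Big]+o(1).$$
By Hölder's inequality and (F3), the third term is $O(\lambda b\Pr(E)^{9/11})=O(b^{19/20})$. The first two terms are smaller. The same argument gives $\mathcal T_i(X_i,U_i-Y_i)=O(b^{19/20})$.

Finally, $\sqrt{\mathcal T_i}$ is a seminorm in each argument, and $\mathcal T_i(X_i,Y_i)=O(b)$ by Lemma 3. The triangle inequality proves (b). ∎

### Part E: Summing over the Links

By Lemmas 4(a) and 3(b), for $i<H$, the maximum over sweeps of $\big||m_{X_i}|^2/\sigma_i^2-s_{i+1}\big|$ tends to 0 in $L^2$. Likewise $|m_{Y_{i+1}}|^2/\sigma_{i+1}^2$ is approximated by $s_i'$. Lemmas 3(c) and 4(b) then give
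$$\sum_{i=1}^H\frac{\mathcal T_i(V_i,U_i)}{\sigma_i^2}\le\sum_{i=1}^H\mathbb E[s_is_i']-\sum_{i=1}^{H-1}\mathbb E\Big[\sum s_i'\,\Delta s_{i+1}+\sum s_{i+1}\,\Delta s_i'\Big]+o(1).$$
The clocks $s_{i+1}$ and $s_i'$ start at 0 and never move in the same sweep. So the bracket equals the final value of $s_{i+1}s_i'$. Since $s_1=s_H'=1$, the right side is
$$1-\sum_{i=1}^{H-1}\mathbb E\big[(s_i-s_{i+1})(1-s_i')\big]+o(1).$$
For link $i$, the clock $s_i$ is left, $s_i'$ is right, and $s_{i+1}$ is a function of $\Pi_i$. By (Cut), the $i$-th term of this sum equals
$$\mathbb E\big[(\mathbb E[s_i\mid\Pi_i]-s_{i+1})(1-s_i')\big].$$
Both factors are bounded in $L^2$. By Lemma 3(a), the negative part of the first tends to 0 in $L^2$. The mirror image of that statement, applied inductively from $s_H'=1$, shows the same for the second factor. So every term is at least $-o(1)$.

Lemma 2 now gives $n\,\mathbb EN_j^2\le(1+o(1))\rho^2$, which proves Theorem 1. ∎

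## C Proof of Theorem 2

Only the converse remains. Restrict attention to instances with $W_j\in SO(n)$. Using shared Haar rotations $O_1,\dots,O_H$, the nodes may replace their inputs by $O_1x$, $O_jW_jO_{j-1}^\top$ and $O_Hu$. The score is unchanged, and the law of the new instance depends only on the score. This preserves worst-case guarantees. We may therefore assume that the mean output is a function $p(F)$.

**Lemma 5 (Shift).** *Suppose the output is bounded. Let $0<a_0<1$, $\kappa=1-a_0$, and $g(a)=\mathbb E\,p(a+\kappa\tau_n)$ for $|a|\le a_0$. For each such $a$, a Haar instance in dimension $n-2$ with score $\tau$ can be turned, without communication, into an instance in dimension $n$ with score $a+\kappa\tau$. The output on that instance satisfies*
$$g'(a)=\frac{n-2}{\kappa}\,\mathbb E[\tau\hat F].$$

*Proof.* Choose $v,v'\in\mathbb R^2$ with $|v|^2=|v'|^2=a_0$ and $\langle v,v'\rangle=a$. Use the inputs $(\sqrt\kappa\,x,v)$, $W_j\oplus I_2$ and $(\sqrt\kappa\,u,v')$.

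The score $\tau$ has the law of $\tau_{n-2}$. The density $\varphi_n(t)\propto(1-t^2)^{(n-3)/2}$ of $\tau_n$ satisfies $\varphi_n'(t)=-(n-2)\,t\,\varphi_{n-2}(t)$. Now differentiate $g(a)=\int p(t)\,\varphi_n((t-a)/\kappa)\,dt/\kappa$. ∎

Take a protocol with worst-case error $D$. We may assume $|\hat F|\le1$ and $D\le1/(n\rho^2)$. Let $a_0=(n\rho^2)^{-1/4}$, which tends to 0. Since $|g(a)-a|\le\sqrt D\le a_0^2$, the mean value theorem gives some $a$ with $g'(a)\ge1-a_0$.

Consider the experiment of Lemma 5 at this $a$. Put $d=n-2$ and $c=\mathbb E[\tau\hat F]$, so that $c\ge(1-o(1))/n$. Theorem 1 in dimension $d$ gives $\mathrm{Var}\,\hat F\ge(1-o(1))\,dc^2/\rho^2$. Since $\mathrm{Var}\,\tau=1/d$,
$$D\ge\mathrm{Var}(\hat F-\kappa\tau)\ge\mathrm{Var}\,\hat F-dc^2\ge(1-o(1))\,\frac{\rho^{-2}-1}{n}.$$
The last step uses that $\rho$ is bounded away from 1. ∎

## D Proof of Theorem 3

Passing to subsequences, assume that $\theta$ converges in $[0,\infty]$.

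**Achievability.** If $\theta\to0$, a coin flip suffices. Otherwise $\rho\sqrt n\to\infty$, and we output $\mathrm{sign}(\hat t)$.

Let $z=W_H\cdots W_2x$ and $r=\langle z,\hat x_H\rangle$. Lemma 1 with $u=z$ shows that $r/\rho\to1$ in probability. The law of $\hat x_H$ is invariant under rotations that fix $z$. Hence
$$\hat t=rF+\sqrt{(1-r^2)(1-F^2)}\;\tau_{n-1},$$
with $\tau_{n-1}$ independent of $r$. If $r>0$ and $F\ge\gamma$, an error requires $\tau_{n-1}\le-r\gamma$. The case $F\le-\gamma$ is symmetric. So the accuracy is at least $\Phi(\theta)-o(1)$.

**Converses.** We may assume that $\theta$ is bounded. Take a protocol with accuracy $A$, and let $\hat F$ be the indicator that it outputs $+1$. Apply Lemma 5 with $a_0=\gamma+(\gamma/\sqrt n)^{1/2}$. Then $a_0=(1+o(1))\gamma$ and $(a_0-\gamma)\sqrt n\to\infty$, so
$$g(a_0)\ge A-o(1),\qquad g(-a_0)\le1-A+o(1).\tag{13}$$
The total variation distance between $\tau_n$ and $\tau_{n-2}$ tends to 0. So $\mathbb E\hat F=g(a)+o(1)$ in the experiment of Lemma 5, uniformly in $a$.

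For an arbitrary protocol, Theorem 1 gives
$$g'\le\rho\sqrt n\,\big(\sqrt{g(1-g)}+o(1)\big).$$
Integrating over $[-a_0,a_0]$ and using (13) yields $\arcsin(2A-1)\le\theta+o(1)$. This is the bound on $A^\leftrightarrow$.

For a forward-only protocol, condition on the shared randomness and all transcripts. The inputs remain independent, and $u$ remains uniform. By (F2), w.o.p. the input of each node $i\le H$ is conditioned on an event of probability at least $2^{-b_i}e^{-\ln^2n}$. By the cap estimate in (F1), its conditional mean has operator norm at most $(1+o(1))\rho_i$. So the conditional mean of the last activation has norm at most $(1+o(1))\rho$.

Let $I(q)=\Phi'(\Phi^{-1}(q))$, which is concave. For a standard Gaussian $G$ and an event $E$ of probability $q$, we have $\mathbb E[G\mathbf 1_E]\le I(q)$. Up to a uniform $o(1)$, the same holds for $\sqrt n$ times a coordinate of $u$. Apply this conditionally, along the mean of the last activation, and average with Jensen's inequality. The result is
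$$g'\le\rho\sqrt n\,\big(I(g)+o(1)\big).$$
Since $1/I$ is the derivative of $\Phi^{-1}$, integration, (13) and Fatou's lemma give $A\le\Phi(\theta)+o(1)$. ∎

## E Proof of Theorem 4

Each $\rho_i^2$ is positive, increasing and concave in $b_i$. So $\rho^{-2}$ is decreasing and log-convex, which proves the first claim.

The function $y=\theta^{2/H}$ is a constant multiple of the geometric mean of the $\rho_i^2$. It is therefore concave, and its superlevel sets are convex. The increasing map $y\mapsto\Phi(y^{H/2})$ has a second derivative with the sign of $1-2/H-\theta^2$. Composing the two functions proves the second claim.

Along a ray with parameter $t$, we have $\Phi(\theta)=\tfrac12+t^{H/2}\psi(t)$, where $\psi$ is smooth at 0 and $\psi(0)>0$. For $H\ge3$, this is strictly convex for small $t>0$. ∎
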